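\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=0pt}

\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Price of Present Bias\\under Arbitrary Convex Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased person who works toward a deadline does too little at first, pays for it at the end, and sometimes gives up. Akagi, Marumo, and Kurashima solved a model of this behavior in which the daily cost is a power of the daily progress. We determine how much present bias can cost, and how much goals and rewards can recover, without assuming a functional form.

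Consider a naive agent with present-bias parameter $\beta\in(0,1)$, a period of $T$ days, and a convex cost of scalar progress that is the same every day and vanishes only at zero. Some task is accepted and later abandoned, for every such cost and every $T\ge2$, if and only if $\beta\le 1/e$. The worst-case ratio of the agent's cost to the optimal cost is $\Theta(T^\kappa)$, where $\beta=\kappa^\kappa/(1+\kappa)^{1+\kappa}$. With a fixed budget and at most $m$ consecutive all-or-nothing goals, the best schedule loses a worst-case factor $\Theta((T/m)^{\kappa/(1+\kappa)})$ in progress if all rewards must be earned, and $\Theta(\exp\sqrt{2\log(1/\beta)\log(T/m)})$ if they need not be. The constants depend only on $\beta$. For nonconvex costs and vector-valued progress, the worst-case cost ratio is exactly $\Gamma(T+1/\beta)/(\Gamma(1+1/\beta)\,T!)$, and convex costs in two dimensions already approach this value.
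\end{abstract}

\section{Introduction}

A student with sixty pages to write in thirty days may write one page today and intend to write slightly more than two on each later day. Tomorrow the same reasoning applies to a slightly worse situation. Each postponement is small, but together they can produce an exhausting final week or an unfinished manuscript. The usual explanation is \emph{present bias}: effort today feels more costly than the same effort later.

Kleinberg and Oren~\cite{KO} modeled such behavior by an agent on a task graph. They measured the damage by the \emph{cost ratio}, the agent's total cost divided by the optimal cost, and showed that it can be exponential in the size of the graph. Optimal rewards in their model are NP-hard to find~\cite{AK,Tang}. Akagi, Marumo, and Kurashima~\cite{AMK} isolated a natural class of tasks, which we call the AMK model. The agent has $T$ days to accumulate a given amount of progress, and making progress $\Delta$ in a day costs $c(\Delta)$. They argued that $c$ should be convex and should vanish only at zero. They then specialized to $c(\Delta)=\Delta^\alpha$, solved for the agent's trajectory, and used the solution to study task abandonment, goal setting, and reward scheduling.

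All three analyses depend on that closed form. Someone who designs an incentive, however, rarely knows the shape of the cost. It may rise sharply after an hour of exercise or at the end of a working day, and it need not resemble a power. The closed form does not tell us whether other convex costs bring back the exponential losses of general graphs, or how often rewards must be paid to prevent large losses.

We answer these questions for the whole class of convex costs that vanish only at zero. Throughout, the agent is naive, its present-bias parameter $\beta\in(0,1)$ is fixed, and the cost function is the same every day. Progress is scalar unless stated otherwise.

The first result concerns abandonment. For power costs, the threshold on $\beta$ below which abandonment can occur always exceeds $1/e$~\cite{AMK}. We show that this constant has nothing to do with powers. If $\beta\le1/e$, then for every cost in the class and every $T\ge2$, there is a task that the agent accepts and later abandons. No larger $\beta$ has this property (Theorem~\ref{thm:abandon}).

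The second result, on which the design results rest, is the worst-case cost ratio. It is $\Theta(T^\kappa)$, where $\kappa>0$ is determined by
\begin{equation}\label{eq:kappa}
  \beta=\frac{\kappa^\kappa}{(1+\kappa)^{1+\kappa}}.
\end{equation}
The reward needed to prevent abandonment, relative to the optimal cost, has the same worst-case order (Theorem~\ref{thm:ratio}). Power costs can greatly understate this loss: their exponent is at most $\log(1/\beta)$, whereas $\kappa>1/(e\beta)-1$. If nonconvex costs and vector-valued progress are allowed, the ratio is still polynomial. We find its exact worst-case value for every $T$, which has order $T^{1/\beta-1}$, and show that convex costs in two dimensions already approach it (Theorem~\ref{thm:general}).

The third result gives the limits of goal setting and reward scheduling. A designer divides the period and a reward budget among at most $m$ consecutive all-or-nothing goals. We compare the best achievable progress with the progress that the same budget buys from an unbiased agent. The worst-case loss is a factor
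\[
  \Theta\bigl((T/m)^{\kappa/(1+\kappa)}\bigr)
  \qquad\text{or}\qquad
  \Theta\Bigl(\exp\sqrt{2\log(1/\beta)\log(T/m)}\Bigr),
\]
according to whether every reward must be earned or \emph{exploitative} rewards, which the agent pursues but never collects, are allowed (Theorems~\ref{thm:honest}--\ref{thm:schedule}). Thus exploitation reduces a polynomial loss to a subpolynomial one. In both cases, guaranteeing a constant factor requires a number of rewards proportional to $T$.

\section{Related Work}

Akerlof~\cite{Akerlof} explained procrastination by the extra weight placed on present costs. We use quasi-hyperbolic discounting~\cite{Laibson} with no long-run discounting, and our agent is naive in the sense of O'Donoghue and Rabin~\cite{OR99}, who also studied the abandonment of multi-stage projects~\cite{OR08}. Fischer~\cite{Fischer} and Herweg and M\"uller~\cite{HM} analyzed how time-inconsistent agents spread divisible effort before a deadline. Kaufmann~\cite{Kaufmann} studied multi-day all-or-nothing tasks under projection bias. These studies do not address worst-case rates in the length of the period.

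For task graphs, a large cost ratio requires a large fan as a minor~\cite{KO,Tang}. This gives no polynomial bound for progress tasks, whose graphs contain arbitrarily large complete bipartite subgraphs. Gravin et al.~\cite{Gravin} obtained small ratios under conditions that keep the optimal remaining cost from rising above its initial value. In our setting that cost does rise, and bounding its growth is the main difficulty. Fomin, Fraigniaud, and Golovach~\cite{FFG} studied present-biased agents who solve combinatorial problems one element at a time; as in Section~\ref{sec:general}, their agents choose the order of the steps. Halpern and Saraf~\cite{HS} studied how to split edges into chunks. Sophisticated agents, who foresee their bias, have cost ratio at most $1/\beta$ on every graph~\cite{KOR}.

The closest work is~\cite{AMK}. We take from it the model, the notion of a task-abandonment inducing parameter, and the two design problems. Its extensions to continuous time~\cite{AKK} and to $\beta$--$\delta$ discounting~\cite{AKdelta} generalize the discounting scheme and, to our knowledge, retain power costs. The only results of~\cite{AMK} used in our proofs are those that show the sharpness of $1/e$.

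\section{Model and Basic Estimates}

\subsection{Formulation}

Fix $\beta\in(0,1)$ and put $b\coloneqq1/\beta$. Constants in $O$, $\Omega$, and $\Theta$ depend only on $\beta$, and logarithms are natural.

\begin{definition}
A cost function $c\colon\R_{\ge0}\to\R_{\ge0}$ is \emph{admissible} if it is convex and $c(\Delta)=0$ holds exactly when $\Delta=0$.
\end{definition}

An admissible cost is continuous, strictly increasing, and unbounded. We write $c'_-$ and $c'_+$ for its one-sided derivatives. Note that $c'_-(x)>0$ for $x>0$.

A task consists of a period $T$, a goal $\theta>0$, and a reward $R\ge0$. We index days by the number of days left, so they occur in the order $n=T,T-1,\dots,1$. Suppose that an amount $W$ of work remains at the start of day $n$. The \emph{perceived cost} of finishing is
\begin{equation}\label{eq:perceived}
  P_n(W)\coloneqq\min\Bigl\{\,b\,c(y_n)+\sum_{k=1}^{n-1}c(y_k)\ \Bigm|\ y_1,\dots,y_n\ge0,\ \sum_{k=1}^ny_k\ge W\Bigr\}.
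\end{equation}
If $P_n(W)\le R$, the agent performs today's step $y_n$ of a minimizing plan. We call this a \emph{working day}, even if $y_n=0$. Otherwise the agent gives up and does nothing. Since $P_{n-1}(W)\ge P_n(W)$, giving up is final. This is the decision rule of~\cite{AMK}.

A \emph{run} is a sequence of steps $u_T,\dots,u_1$ that the agent can take when $R=\infty$. For a run, put
\[
  W_T\coloneqq\theta,\qquad W_{n-1}\coloneqq W_n-u_n,\qquad v_n\coloneqq W_n/n,\qquad P_n\coloneqq P_n(W_n).
\]
We call $v_n$ the \emph{required pace}. Under a finite reward, the agent follows a run until the first day with $P_n>R$. The minimizer in~\eqref{eq:perceived} need not be unique. All our bounds, upper and lower, hold for every choice among minimizers.

The optimal cost of the task is $\OPT=Tc(\theta/T)$. The \emph{cost ratio} of a run is $\sum_nc(u_n)/\OPT$. Its \emph{reward ratio} is $\max_nP_n/\OPT$, whose numerator is the least reward under which the run is completed.

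\begin{lemma}\label{lem:basic}
Every run under an admissible cost satisfies the following.
\begin{enumerate}
\item For $n\ge2$, we have $u_n\le v_n\le v_{n-1}$. Also, $u_1=v_1$.
\item For $n\ge2$, we have $c'_-(v_{n-1})\le b\,c'_+(u_n)$. If $u_n>0$, then also $b\,c'_-(u_n)\le c'_+(v_{n-1})$.
\item For $n\ge1$, we have $P_n\le b\,n\,c(v_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n\ge2$, and assume inductively that $W_n>0$. By Jensen's inequality, $u_n$ minimizes
\[
  u\mapsto b\,c(u)+(n-1)\,c\Bigl(\frac{W_n-u}{n-1}\Bigr)
\]
on $[0,W_n]$, and the minimum is $P_n$. If $u_n>0$, the left derivative at $u_n$ is nonpositive, which is the second inequality in (b). Since $b>1$ and $c'_-(u_n)>0$, this inequality excludes $u_n>v_{n-1}$. Now (a) follows from $nv_n=u_n+(n-1)v_{n-1}$. In particular $u_n<W_n$, so the right derivative at $u_n$ is nonnegative, which is the first inequality in (b). The constant plan $y_k=v_n$ gives (c).
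\end{proof}

\subsection{Growth of the cost along a run}

The function $\kappa\mapsto(1+\kappa)^{1+\kappa}/\kappa^\kappa$ increases from $1$ to $\infty$ on $(0,\infty)$, so~\eqref{eq:kappa} has a unique solution. Put $\lambda\coloneqq1+\kappa$. Minimizing $(1+r)^\lambda/r$ shows that
\begin{equation}\label{eq:key}
  b\,r\le(1+r)^\lambda\quad\text{for all }r\ge0,\qquad\text{with equality at }r=1/\kappa.
\end{equation}
We also have $b/\lambda=(1+1/\kappa)^\kappa<e$.

The next lemma takes the place of a closed-form trajectory. Its proof cuts a run into phases. A phase ends when the agent's daily step has caught up with the pace that was required when the phase began. The marginal cost grows by at most a factor $b$ in each phase, and a short phase can raise the pace only a little.

\begin{lemma}\label{lem:growth}
For every admissible cost, every run, and $1\le n\le N\le T$,
\begin{equation}\label{eq:growth}
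  c(v_n)\le e\,b\Bigl(\frac Nn\Bigr)^{\lambda}c(v_N)
  \qquad\text{and}\qquad
  P_n\le e\,b^2\Bigl(\frac Nn\Bigr)^{\kappa}N\,c(v_N).
\end{equation}
\end{lemma}
\begin{proof}
The second inequality follows from the first and Lemma~\ref{lem:basic}(c). For the first, assume $n<N$, and put
\[
  n_0\coloneqq N,\qquad a_0\coloneqq v_N,\qquad a_{-1}\coloneqq\min_{n<k\le N}u_k\le a_0.
\]
Given $n_i$ and $a_i=v_{n_i}$, let $n_{i+1}$ be the smallest $k$ with $n\le k<n_i$ and $u_{k+1}<a_i$, and put $a_{i+1}\coloneqq v_{n_{i+1}}$. If there is no such $k$, stop and put $I\coloneqq i$. By construction,
\begin{equation}\label{eq:floor}
  u_k\ge a_{i-1}\qquad(0\le i\le I,\ \ n<k\le n_i).
\end{equation}
The stopping rule gives $u_k\ge a_I$ for $n<k\le n_I$. Hence $W_n\le n_Ia_I-(n_I-n)a_I$, that is, $v_n\le a_I$.

Let $0\le i<I$ and $r_i\coloneqq n_i/n_{i+1}-1$. Summing~\eqref{eq:floor} over $n_{i+1}<k\le n_i$ gives $n_{i+1}(a_{i+1}-a_{i-1})\le n_i(a_i-a_{i-1})$. Therefore
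\[
  0\le a_{i+1}-a_i\le r_i\,(a_i-a_{i-1}).
\]
Lemma~\ref{lem:basic}(b) on day $n_{i+1}+1$, whose step is smaller than $a_i$, gives
\[
  c'_-(a_{i+1})\le b\,c'_+(u_{n_{i+1}+1})\le b\,c'_-(a_i).
\]
Thus $D_i\coloneqq c'_-(a_i)(a_i-a_{i-1})$ satisfies $D_{i+1}\le b\,r_iD_i$.

Put $Y_i\coloneqq(N/n_i)^\lambda$, so that $Y_0=1$ and $Y_{i+1}=(1+r_i)^\lambda Y_i$. By~\eqref{eq:key} and induction, $D_i\le Y_iD_0$. Bernoulli's inequality gives $Y_{i+1}-Y_i\ge\lambda r_iY_i$, and so
\[
  D_{i+1}\le b\,r_iY_iD_0\le e\,(Y_{i+1}-Y_i)D_0.
\]
To bound $D_0$, write $a_{-1}=u_k$ with $n<k\le N$. Since $a_0\le v_{k-1}$, Lemma~\ref{lem:basic}(b) gives $c'_-(a_0)\le b\,c'_+(a_{-1})$. Convexity then gives $D_0\le b\,c(a_0)$. Finally, $c(a_i)-c(a_{i-1})\le D_i$, and hence
\[
  c(v_n)\le c(a_I)\le c(a_0)+\sum_{i=1}^ID_i
  \le\bigl(1+e\,b\,(Y_I-1)\bigr)c(a_0)\le e\,b\Bigl(\frac Nn\Bigr)^\lambda c(v_N).\qedhere
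\]
\end{proof}

\subsection{Staircase costs}

The proof suggests that the worst costs are piecewise linear, with consecutive slopes in a ratio just below $b$.

\begin{definition}
Let $K\ge1$ and $0=a_{-1}<a_0=1<a_1<\dots<a_K$. The \emph{staircase cost} with these breakpoints is the continuous function with $c(0)=0$ whose slope is $(1+b^i)/2$ on $(a_{i-1},a_i)$ for $0\le i\le K$, and $(1+b^K)/2$ beyond $a_K$.
\end{definition}

A staircase cost is admissible and satisfies $c(1)=1$ and $c(x)\ge x$. Under such a cost, the agent stays at least one full stair behind the required pace.

\begin{lemma}\label{lem:stair}
Under a staircase cost, if $n\ge2$, $0\le i<K$, and $v_{n-1}<a_{i+1}$, then $u_n\le a_{i-1}$.
\end{lemma}
\begin{proof}
If $u_n>a_{i-1}$, then $b\,c'_-(u_n)\ge(b+b^{i+1})/2>(1+b^{i+1})/2\ge c'_+(v_{n-1})$. This contradicts Lemma~\ref{lem:basic}(b).
\end{proof}

With stair widths chosen according to~\eqref{eq:key}, the last day is expensive however much time the agent is given.

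\begin{lemma}\label{lem:hard}
Put $r\coloneqq1/\kappa$ and $A\coloneqq\lambda(1+r)^2$, and let $c$ be the staircase cost with $a_i-a_{i-1}=r^i$ for $0\le i\le K$. For every period $T$, every goal with $A\le\theta\le(1+r)^K$, and every run,
\[
  c(u_1)\ge\tfrac12(\theta/A)^\lambda.
\]
\end{lemma}
\begin{proof}
For $0\le i\le K$, let $n_i$ be the largest $n$ with $v_n\ge a_i$, or $0$ if there is none. We first show that
\begin{equation}\label{eq:phases}
  n_{i+1}+\lambda\ge\frac{n_i+\lambda}{1+r}\qquad(0\le i<K).
\end{equation}
Put $n\coloneqq\lfloor n_i/(1+r)\rfloor$, and suppose that $n\ge1$ and $v_n<a_{i+1}$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:stair}, $u_k\le a_{i-1}$ for $n<k\le n_i$. Therefore
\[
  n_i\,r^i\le n_i(v_{n_i}-a_{i-1})\le n(v_n-a_{i-1})<n(1+r)\,r^i\le n_i\,r^i,
\]
a contradiction. Hence $n_{i+1}\ge n\ge n_i/(1+r)-1$. This gives~\eqref{eq:phases}, because $(\lambda-1)(1+r)=\lambda$.

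If $v_T\ge1$, let $j$ be the largest index with $a_j\le v_T$. Otherwise let $j=0$. We claim that if $j<K$, then
\begin{equation}\label{eq:start}
  n_j+\lambda\ge\theta\,(1+r)^{-j-1}.
\end{equation}
If $v_T\ge1$, then $n_j=T>\theta/a_{j+1}$, and $a_{j+1}=\sum_{k=0}^{j+1}r^k\le(1+r)^{j+1}$. If $v_T<1$, then Lemma~\ref{lem:stair} with $i=0$ shows that $W_n=\theta$ whenever $v_n<1$, so $n_0\ge\lfloor\theta\rfloor$. Both cases give~\eqref{eq:start}.

Let $i$ be the largest integer with $\lambda(1+r)^{i+1}<\theta$. Then $0\le i\le K$ and $(1+r)^i\ge\theta/A$. If $i\ge j$ and $j<K$, then~\eqref{eq:phases} and~\eqref{eq:start} give $n_i>0$. In the remaining cases $v_T\ge a_i$. Either way $u_1=v_1\ge a_i$, and the equality case of~\eqref{eq:key} yields
\[
  c(u_1)\ge\tfrac12\,b^ir^i=\tfrac12(1+r)^{\lambda i}\ge\tfrac12(\theta/A)^\lambda.\qedhere
\]
\end{proof}

\section{Task Abandonment}

Following~\cite{AMK}, we use the following notion.

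\begin{definition}
The parameter $\beta$ is \emph{task-abandonment inducing} (TAI) for $(c,T)$ if there are $\theta$ and $R$ such that the first day is a working day and the agent gives up on a later day.
\end{definition}

\begin{theorem}\label{thm:abandon}
The parameter $\beta$ is TAI for every admissible cost and every $T\ge2$ if and only if $\beta\le1/e$. Moreover, if $\beta\le1/e$ and $c$ is not linear, the task can be chosen so that the agent gives up on the second day.
\end{theorem}
\begin{proof}
For $c(\Delta)=\Delta^\alpha$ with $\alpha>1$, Theorems~2 and~3 of~\cite{AMK} state that $\beta$ is TAI if and only if $\beta<\beta_0(T,\alpha)$, where $\beta_0(T,\alpha)\to(1-1/\alpha)^{\alpha-1}$ as $T\to\infty$. This limit tends to $1/e$ as $\alpha\to\infty$. Hence each $\beta>1/e$ fails to be TAI for some $\alpha$ and $T$.

Let $\beta\le1/e$. If $c$ is linear, take $R=c(\theta)$. The agent postpones all work to the last day and then gives up, since $P_1=b\,c(\theta)$.

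Suppose that $c$ is not linear, and let $p_\infty\coloneqq\lim_{x\to\infty}c(x)/x\in(0,\infty]$. For $0<p<p_\infty$, put
\[
  c^*(p)\coloneqq\max_{x\ge0}\,\{px-c(x)\},
\]
and let $g(p)$ be the largest maximizer. Then $g$ is nondecreasing and is the derivative of the convex function $c^*$ almost everywhere. If $g(p)\ge x>0$, then $c(x)/x\le p$, so $g(p)\to0$ as $p\to0$. We claim that some $p\in(0,p_\infty)$ satisfies
\begin{equation}\label{eq:criterion}
  c^*(p)>p\,g(\beta p).
\end{equation}

Suppose not, and put $F(z)\coloneqq e^{-z}c^*(e^z)$ for $z<\log p_\infty$. This function is nonnegative, nondecreasing, and locally Lipschitz, and $F(z)\le g(e^z)\to0$ as $z\to-\infty$. For $z+1<\log p_\infty$, our assumption gives $F(z+1)\le g(\beta e^{z+1})\le g(e^z)$. Thus, for almost every such $z$,
\[
  F'(z)=g(e^z)-F(z)\ge F(z+1)-F(z).
\]
Integrating from $y$ to $z$ and letting $y\to-\infty$, we obtain $F(z)\ge\int_z^{z+1}F(s)\,ds$. As $F$ is nondecreasing and continuous, it is constant on every such interval $[z,z+1]$, and hence identically zero. Then $c(x)\ge px$ for all $x$ and all $p<p_\infty$, which makes $c$ linear. This contradiction proves the claim.

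Take $p$ as in~\eqref{eq:criterion}, and put
\[
  \theta\coloneqq g(\beta p)+(T-1)\,g(p)>0,\qquad
  R\coloneqq p\,\theta-b\,c^*(\beta p)-(T-1)\,c^*(p).
\]
The inequalities $c(y)\ge py-c^*(p)$ and $b\,c(y)\ge py-b\,c^*(\beta p)$ imply
\[
  P_n(W)\ge p\,W-b\,c^*(\beta p)-(n-1)\,c^*(p)\qquad(n\ge1).
\]
For $(n,W)=(T,\theta)$, equality holds for the plan with step $g(\beta p)$ today and $g(p)$ afterward. Thus $P_T=R$, and the first day is a working day. Every minimizing plan must attain equality in each term, so $u_T\le g(\beta p)$. Consequently
\[
  P_{T-1}\ge R+c^*(p)-p\,g(\beta p)>R.\qedhere
\]
\end{proof}

If $c'_+(0)=0$, Lemma~\ref{lem:basic}(b) shows that the agent spends positive effort before giving up. The argument with $F$ is of the kind used in the oscillation theory of delay differential equations, where $1/e$ is a classical threshold~\cite{GL}.

\section{The Cost of Procrastination}

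\subsection{Convex costs}

\begin{theorem}\label{thm:ratio}
The suprema of the cost ratio and of the reward ratio, over all admissible costs and all goals with period $T$, are both $\Theta(T^\kappa)$. More precisely, every run has cost ratio at most $e\,b\,\zeta(1+\kappa)\,T^\kappa$ and reward ratio at most $e\,b^2\,T^\kappa$, where $\zeta$ is the Riemann zeta function.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:growth} with $N=T$. Its second inequality bounds the reward ratio. Since $u_n\le v_n$, summing its first inequality over $n$ bounds the cost ratio.

Both ratios are at least $1$, so for the lower bound we may assume $T\ge A$. Take the cost in Lemma~\ref{lem:hard} with $(1+r)^K\ge T$, and let $\theta=T$. Then $\OPT=T$, while the total cost and $P_1$ are each at least $c(u_1)\ge\frac12(T/A)^{1+\kappa}$.
\end{proof}

\subsection{Nonconvex costs and vector-valued progress}\label{sec:general}

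In this subsection only, progress may have $d$ components, such as pages written and experiments performed. A \emph{general cost} is a lower semicontinuous function $c\colon\R_{\ge0}^d\to[0,\infty]$ with $c(0)=0$ and $c(y)\to\infty$ as $\|y\|\to\infty$. The inequalities in~\eqref{eq:perceived} are read componentwise. Let $V_n(W)$ be the minimum in~\eqref{eq:perceived} with $b$ replaced by $1$. We consider goals for which $\OPT\coloneqq V_T(\theta)$ is positive and finite. Put
\[
  \rho_T\coloneqq\prod_{n=2}^T\frac{n-1+b}{n}=\frac{\Gamma(T+b)}{\Gamma(1+b)\,T!}=\Theta(T^{b-1}).
\]

\begin{theorem}\label{thm:general}
\leavevmode
\begin{enumerate}
\item For every $d$ and every general cost, the cost ratio is at most $\rho_T$ and the reward ratio is at most $b\rho_T$.
\item For every $T$, both bounds are the exact suprema, even among convex nondecreasing costs on $\R^2_{\ge0}$ that vanish only at zero.
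\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Write $V_n\coloneqq V_n(W_n)$. An optimal unbiased plan has a step of cost at most $V_n/n$, and the agent may schedule that step today. Hence, for $n\ge2$,
\[
  b\,c(u_n)+V_{n-1}=P_n\le\frac{n-1+b}{n}\,V_n.
\]
It follows that $V_n\le\rho_TV_T$ for all $n$, and so $P_n\le bV_n\le b\rho_TV_T$. Starting from $c(u_1)=V_1$, induction also gives
\[
  \sum_{k=1}^nc(u_k)\le c(u_n)+\rho_{n-1}V_{n-1}\le\rho_{n-1}P_n\le\rho_nV_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $T\ge2$ and fix $\tilde b\in(1,b)$. We prescribe the steps $z_T,\dots,z_1$ and build a cost that forces the agent to take them.

\paragraph{The steps.}
For small $\eta>0$, put $H\coloneqq\eta^{-2}$ and
\[
  z_1\coloneqq(1,H^T),\qquad z_k\coloneqq(\eta k,\,H^T-H^k)\quad(2\le k\le T),\qquad
  \bar z_n\coloneqq\frac1n\sum_{k=1}^nz_k.
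\]
For $2\le n\le T$, define the affine function $L_n(s,t)\coloneqq s+\eta H^{-n}(t-H^T)-\eta(n-1)$. It is strictly increasing in both variables, and
\[
  L_n(z_1)=1-\eta(n-1),\qquad L_n(z_k)=\eta\,(k-n+1-H^{k-n})\quad(k\ge2).
\]
Thus $L_n(z_n)=0$, and $L_n(z_k)<0$ for $k\notin\{1,n\}$. As $\eta\to0$, we have $L_n(z_k)\to0$ for $2\le k<n$ and $L_n(z_k)\to-\infty$ for $k>n$. In particular $L_n(\bar z_n)\to1/n$. The function $\ell_n\coloneqq L_n/L_n(\bar z_n)$ therefore satisfies
\begin{equation}\label{eq:ell}
  \ell_n(\bar z_n)=1,\qquad \ell_n(\bar z_{n-1})=\frac n{n-1},\qquad
  \lim_{\eta\to0}\ell_n(\bar z_k)=\begin{cases}n/k&\text{if }k<n,\\-\infty&\text{if }k>n.\end{cases}
\end{equation}

\paragraph{The cost.}
Put $f(s)\coloneqq1+\tilde b(s-1)$ and $C_n\coloneqq\prod_{k=n}^{T-1}f(\frac{k+1}{k})=\prod_{k=n}^{T-1}(1+\tilde b/k)$. Note that $f(s)\ge s$ exactly when $s\ge1$. For $s,t>1$ we have
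\[
  f(s)f(t)-f(st)=\tilde b(\tilde b-1)(s-1)(t-1)>0,
\]
so $C_nf(n/k)<C_k$ whenever $k\le n-2$. By~\eqref{eq:ell}, we can fix $\eta$ so small that
\[
  C_n\max\{\ell_n(\bar z_k),\,f(\ell_n(\bar z_k))\}\le C_k\qquad(2\le n\le T,\ \ 1\le k\le T),
\]
with equality for $k\in\{n-1,n\}$. Let $Z\subset\R^2$ be the set of points that lie componentwise below a convex combination of $z_2,\dots,z_T$. Choose $\epsilon>0$ with $\epsilon\operatorname{dist}(\bar z_k,Z)\le1$ for all $k$, and define
\[
  c(y)\coloneqq\max\Bigl\{\epsilon\operatorname{dist}(y,Z),\ \max_{2\le n\le T}C_n\ell_n(y),\ \max_{2\le n\le T}C_nf(\ell_n(y))\Bigr\}.
\]
This is a convex nondecreasing general cost. It vanishes exactly on $Z$, and $c(\bar z_k)=C_k$ for all $k$.

\paragraph{The run.}
Let $\theta=T\bar z_T$, so that $\OPT=T$. Suppose that $n\ge2$ and $W_n=n\bar z_n$. Every plan that finishes the task has $\sum_{k=1}^n\ell_n(y_k)\ge n$. Its perceived cost is therefore at least
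\begin{align*}
  &(b-\tilde b)\,c(y_n)+C_n\Bigl(\tilde b\,\ell_n(y_n)+\sum_{k<n}f(\ell_n(y_k))\Bigr)\\
  &\qquad\ge(b-\tilde b)\,c(y_n)+C_n(n-1+\tilde b)
  \ \ge\ (n-1)\,C_{n-1}.
\end{align*}
The plan with step $z_n$ today and $\bar z_{n-1}$ afterward attains the last value. Hence every minimizer has $c(y_n)=0$ and $c(y_n)=C_n\ell_n(y_n)$. The only point of $Z$ at which $\ell_n$ vanishes is $z_n$, so $u_n=z_n$ and $W_{n-1}=(n-1)\bar z_{n-1}$.

By induction $W_1=\bar z_1$. The cost ratio is $C_1/T=\prod_{n=2}^T(n-1+\tilde b)/n$, and the reward ratio is at least $b$ times this value.

Finally, replace $c$ by $c+\delta\|\cdot\|_1$, which vanishes only at zero. The daily objectives are continuous in $\delta$, in the remaining work, and in today's step, and the steps are bounded by $\theta$. Thus every limit of runs as $\delta\to0$ is a run for $c$, and the ratios converge. Letting $\tilde b\to b$ completes the proof.
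\end{proof}

Theorem~\ref{thm:general} shows that Theorem~\ref{thm:ratio} needs scalar progress. It needs convexity as well: at $\beta=1/2$, the exponent in the following proposition is about $0.58$, whereas $\kappa\approx0.29$.

\begin{proposition}\label{prop:nonconvex}
If $T$ is a power of two, the supremum of the cost ratio over nondecreasing general costs with $d=1$ is at least $T^{\log_2(1+b)-1}$.
\end{proposition}
\begin{proof}
Fix $\tilde b\in(1,b)$. For $\Delta>0$, put $c(\Delta)\coloneqq(1+\tilde b)^j$, where $j$ is the least nonnegative integer with $2^j\ge\Delta$. Let $\theta=T$, so that $\OPT\le T$. Consider a day $n\ge2$ with $W_n=T$, and a finishing plan with a positive step today. We may round all positive steps up to integer powers of two at no cost. Let today's step be $2^j$. If $2^j\ge T$, it is cheaper to perform only this step, tomorrow.

Otherwise, delete today's step. The remaining steps have a positive sum and fall short of $T$ by at most $2^j$. While they fall short, double the smallest positive step $x$. Since $x$ divides $T$ and all the steps, it is at most the shortfall. The doubling costs $\tilde b\,c(x)\le\tilde b\,x\,c(2^j)/2^j$. The whole repair thus costs at most $\tilde b\,c(2^j)$, which is less than the perceived saving $b\,c(2^j)$.

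Hence the agent leaves everything to the last day and pays $c(T)=T^{\log_2(1+\tilde b)}$. Let $\tilde b\to b$.
\end{proof}

\subsection{Discussion}

For $c(\Delta)=\Delta^\alpha$, the closed form in~\cite{AMK} gives a reward ratio of order $T^{\max\{0,\,\alpha-1-\alpha\gamma\}}$, where $\gamma=\beta^{1/(\alpha-1)}$ and the constants may depend on $\alpha$. This exponent is at most $(\alpha-1)(1-\gamma)\le\log b$, whereas $\kappa>b/e-1$. Table~\ref{tab:exponents} compares the three classes of costs.

\begin{table}[ht]
\centering
\caption{Worst-case exponent of $T$ in the reward ratio (rounded numerical values).}
\label{tab:exponents}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & $\beta=0.9$ & $\beta=0.5$ & $\beta=0.25$ & $\beta=0.1$\\
\midrule
Power costs (supremum over $\alpha$) & 0.015 & 0.17 & 0.51 & 1.30\\
Admissible costs ($\kappa$) & 0.022 & 0.29 & 1 & 3.19\\
General costs ($1/\beta-1$) & 0.11 & 1 & 3 & 9\\
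\bottomrule
\end{tabular}
\end{table}

The kinks of a staircase cost are not essential to Theorem~\ref{thm:ratio}. For fixed $T$, approximate the cost uniformly on $[0,\theta]$ by smooth, strictly convex admissible costs. Every limit of their runs is a run for the staircase, so the same lower bound holds for the supremum over these costs.

\section{Optimal Goal Setting}

We now choose the goal to maximize the agent's final progress, given an admissible cost, a period $T$, and a reward $R>0$. Define $v^*$ and $X^*$ by
\[
  T\,c(v^*)=R,\qquad X^*\coloneqq Tv^*.
\]
An unbiased agent completes the goal $X^*$ and refuses every larger goal. A biased agent also refuses every larger goal, because $P_T(\theta)\ge Tc(\theta/T)$. We ask what fraction of $X^*$ can be obtained from the biased agent. Part (b) of each theorem below shows that part (a) is tight: take $M=R=T$, so that $X^*=T$.

\subsection{Without exploitative rewards}

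\begin{theorem}\label{thm:honest}
\leavevmode
\begin{enumerate}
\item For every admissible cost, period, and reward $R>0$, there is a goal $\theta=\Omega(T^{-\kappa/(1+\kappa)}X^*)$ that the agent completes.
\item For every $M\ge1$, there is an admissible cost with $c(1)=1$ under which, whatever the period, every goal completed for a reward $R\le M$ satisfies $\theta=O(1+R^{1/(1+\kappa)})$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:honest}(a)]
Put
\[
  N\coloneqq\lceil T^{1/\lambda}\rceil,\qquad \epsilon\coloneqq(2^\lambda e\,b^2)^{-1},\qquad \theta\coloneqq\epsilon Nv^*.
\]
Then $N\le T$, $N^\lambda\le2^\lambda T$, and $\theta\ge\epsilon T^{-\kappa/\lambda}X^*$. For $n\ge N$, we have $v_n\le\epsilon v^*$. Thus $c(v_n)\le\epsilon c(v^*)$ by convexity, and $P_n\le b\,T\epsilon c(v^*)\le R$. For $n<N$, Lemma~\ref{lem:growth} gives $P_n\le e\,b^2N^\lambda\epsilon c(v^*)\le R$.
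\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:honest}(b)]
Take the cost in Lemma~\ref{lem:hard} with $(1+r)^K\ge M$. Since $c(x)\ge x$, a completed goal satisfies $\theta\le R\le M$. Hence either $\theta<A$, or $R\ge P_1\ge c(u_1)\ge\frac12(\theta/A)^\lambda$.
\end{proof}

\subsection{With exploitative rewards}

The designer may now set a goal that the agent will abandon, and keep the progress made until then. For $x\ge1$, put
\[
  E(x)\coloneqq\exp\sqrt{2\log b\,\log x}=b^{\sqrt{2\log x/\log b}}.
\]

\begin{theorem}\label{thm:exploit}
\leavevmode
\begin{enumerate}
\item For every admissible cost, period, and reward $R>0$, there is a goal under which the final progress is $\Omega(X^*/E(T))$.
\item For every $M\ge1$, there is an admissible cost with $c(1)=1$ under which the final progress is $O((M+R)/E(M))$ for every period, goal, and reward $R$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:exploit}(a)]
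Rescale progress and cost so that $v^*=1$, $c(1)=1$, and $R=X^*=T$. For $i\ge0$, put
\[
  a_i\coloneqq\inf\{x\ge0\mid c'_+(x)\ge3b^i\},\qquad
  \theta_i\coloneqq\frac{T}{B\,b^i},\qquad\text{where }B\coloneqq3\cdot2^\kappa e\,b^2
\]
and $\inf\emptyset=\infty$. For $x\le1/2$, convexity gives $c'_+(x)\le c(1)/(1-x)\le2$, so $a_0\ge1/2$. Also, $c(x)\le3b^ix$ for $x\le a_i$.

Consider a run for the goal $\theta_i$ with $i\ge1$. Since $v_T\le1/2\le a_i$, there is a smallest $N$ with $v_N\le a_i$. For $n\ge N$, we have $n\,c(v_n)\le3b^i\theta_i=3T/B$. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:growth}, it follows that $P_n\le T$ for all $n>N/2$. These days are therefore working days.

If $N=1$, the agent completes the goal. Suppose that $N\ge2$, and let $X$ be the final progress. There are at least $N/2$ days with $N/2<n\le N$. Each has $n\ge2$ and $v_{n-1}>a_i$, so Lemma~\ref{lem:basic}(b) gives $c'_+(u_n)\ge3b^{i-1}$, and hence $u_n\ge a_{i-1}$. Therefore
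\begin{equation}\label{eq:dichotomy}
  X\ge\frac N2\,a_{i-1}\ge a_{i-1},\qquad
  \theta_i\le X+W_N\le X+Na_i\le3X\,\frac{a_i}{a_{i-1}}.
\end{equation}

Let $K$ be the least positive integer with $3^{-(K-1)}b^{K(K-1)/2}\ge2T$. Then $K\le\sqrt{2\log T/\log b}+O(1)$, so $\theta_K=\Omega(T/E(T))$. Suppose that each of the goals $\theta_1,\dots,\theta_K$ has a run whose final progress is less than $\theta_K$. None of these runs is completed, so~\eqref{eq:dichotomy} applies to all of them. It gives $a_i/a_{i-1}\ge b^{K-i}/3$ for $1\le i\le K$, and
\[
  T>\theta_K>a_{K-1}\ge\frac12\prod_{i=1}^{K-1}\frac{b^{K-i}}3\ge T.
\]
This is a contradiction, so one of the goals yields progress at least $\theta_K$ on every run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exploit}(b)]
If $M<2b$, the cost $c(x)=x$ suffices, since the progress is then at most $R$. Otherwise, let $K\ge1$ be the largest integer with $2^Kb^{K(K+1)/2}\le M$. Then $K\ge\sqrt{2\log M/\log b}-O(1)$, so $b^K=\Omega(E(M))$. Take the staircase cost with
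\[
  a_i=2b^{K-i}a_{i-1}\qquad(1\le i\le K).
\]
Since $a_K=2^Kb^{K(K-1)/2}\le Mb^{-K}$, it suffices to bound the progress by $a_K+O(Rb^{-K})$.

For $1\le i\le K$, we have $c(a_i)\ge\frac12b^i(a_i-a_{i-1})\ge\frac14b^ia_i$. By convexity, $c(x)\ge\frac14b^ix$ for all $x\ge a_i$.

A day $n\ge2$ with $v_{n-1}<a_1$ contributes no progress, by Lemma~\ref{lem:stair}. Assign every other working day $n\ge2$ to \emph{class} $i$, the largest index with $a_i\le v_{n-1}$. The classes do not decrease over time. On a day of class $i$, we have $R\ge P_n\ge(n-1)c(v_{n-1})\ge\frac14b^iW_{n-1}$, and so
\begin{equation}\label{eq:remaining}
  (n-1)\,a_i\le W_{n-1}\le\min\{\theta,\,4Rb^{-i}\}.
\end{equation}

\paragraph{Class $K$ and the last day.}
On the first day $n$ of class $K$, the remaining work is $W_n\le2W_{n-1}\le8Rb^{-K}$. This bounds the total progress in that class. If day $1$ is a working day, then $c(u_1)\le R$, so $u_1\le\max\{a_K,4Rb^{-K}\}$.

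\paragraph{Classes $1,\dots,K-1$.}
By~\eqref{eq:remaining}, class $i$ has at most $\min\{\theta,4Rb^{-i}\}/a_i$ days. Each contributes at most $a_{i-1}$, by Lemma~\ref{lem:stair}. The total progress $X_i$ in class $i$ thus satisfies
\[
  X_i\le\tfrac12\,b^{i-K}\min\{\theta,\,4Rb^{-i}\}.
\]
Let $J$ be the least positive integer with $b^{-J}\le1-\beta$. The classes with $K-J<i<K$ contribute at most $2JRb^{-K}$. If a class $i\le K-J$ occurs, let $I$ be the largest one. Then
\[
  \sum_{i\le I}X_i\le\frac{\theta\,b^{I-K}}{2(1-\beta)}\le\frac\theta2.
\]
Hence $W_{n-1}\ge\theta/2$ on a day of class $I$, and~\eqref{eq:remaining} gives $\theta\le8Rb^{-I}$. Substituting this into the first inequality of the last display gives $\sum_{i\le I}X_i\le4Rb^{-K}/(1-\beta)$.
\end{proof}

\subsection{Discussion}

The two theorems determine the exponent of the largest possible gain from exploitation. Since progress never exceeds $X^*$, an exploitative goal beats the best completed goal by a factor $O(T^{\kappa/(1+\kappa)})$. For the cost in Theorem~\ref{thm:honest}(b), the factor is $T^{\kappa/(1+\kappa)-o(1)}$.

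The goal in Theorem~\ref{thm:honest}(a) depends on the cost function only through $v^*$. A designer who knows $\beta$ and the pace that the budget would sustain without bias can therefore attain the optimal worst-case order.

\section{Optimal Reward Scheduling}

As in~\cite{AMK}, a \emph{schedule} divides the period into consecutive parts of lengths $T_1,\dots,T_k$ and the budget into rewards $R_1,\dots,R_k$. The reward $R_i$ is announced at the start of part $i$, and is paid if the progress within that part reaches $\theta_i$. Each part is thus a separate task. A reward counts against the budget whether or not it is collected. We restrict the number of parts by $k\le m$.

By Jensen's inequality, no schedule yields total progress above $X^*$. The \emph{loss} is $X^*$ divided by the supremum of the total progress that a schedule can guarantee.

\begin{theorem}\label{thm:schedule}
Let $1\le m\le T$. The supremum of the loss over all admissible costs and all positive budgets is
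\begin{enumerate}
\item $\Theta\bigl((T/m)^{\kappa/(1+\kappa)}\bigr)$ if the agent must earn every reward, and
\item $\Theta\bigl(\exp\sqrt{2\log(1/\beta)\log(T/m)}\bigr)$ if exploitative rewards are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds, use $m$ parts with $T_i\le2T/m$, and put $R_i=T_i\,c(v^*)$. Each part then has the same benchmark pace $v^*$. In case (a), Theorem~\ref{thm:honest}(a) gives progress $\Omega(T_iv^*(T/m)^{-\kappa/\lambda})$ in part $i$. In case (b), Theorem~\ref{thm:exploit}(a) and $E(2x)\le E(2)E(x)$ give progress $\Omega(T_iv^*/E(T/m))$. Summing over $i$ proves both bounds.

For the lower bounds, let $R=T$. The costs that we use have $c(1)=1$, so $X^*=T$. In case (a), apply Theorem~\ref{thm:honest}(b) with $M=T$. By concavity, every schedule yields progress
\[
  O\Bigl(\sum_{i=1}^k\bigl(1+R_i^{1/\lambda}\bigr)\Bigr)
  =O\bigl(m\,(T/m)^{1/\lambda}\bigr)=O\bigl(T\,(T/m)^{-\kappa/\lambda}\bigr).
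\]
In case (b), apply Theorem~\ref{thm:exploit}(b) with $M=T/m$. Every schedule yields progress $O((mM+T)/E(M))=O(T/E(T/m))$.
\end{proof}

\subsection{Discussion}

For a given power cost and sufficiently weak bias, a single reward is optimal~\cite{AMK}. Theorem~\ref{thm:schedule} describes what can be guaranteed over all admissible costs.
\begin{itemize}
\item Nearly equal intervals with proportional rewards attain the optimal worst-case order.
\item Without exploitation, the longest average interval that guarantees a loss of at most $Q$ has order $\min\{T,Q^{1+1/\kappa}\}$ for large $Q$. The exponent grows as the bias weakens.
\item For every $\beta<1$, a bounded worst-case loss requires $m=\Omega(T)$, even with exploitation. Conversely, a daily goal of $\beta v^*$ with reward $c(v^*)$ is always completed, and loses only a factor $1/\beta$.
\end{itemize}

\section{Conclusion and Future Directions}

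We studied a naive present-biased agent in the AMK model without assuming a power cost. For admissible costs, we found the exact universal threshold for abandonment. We also determined, up to factors depending on $\beta$, the worst-case cost ratio and the worst-case losses of optimal goals and schedules. For general costs and vector-valued progress, we found the exact worst-case cost ratio. Three questions remain open.
\begin{itemize}
\item \emph{Nonconvex scalar costs.} Their worst-case exponent lies between $\max\{\kappa,\log_2(1+b)-1\}$ and $b-1$. We do not know its value.
\item \emph{Costs that vary over time.} Arbitrary dependence on the day reproduces the exponential examples of~\cite{KO}. It is natural to ask what happens for periodic costs, such as those that distinguish weekdays from weekends.
\item \emph{Design with several kinds of progress.} Theorem~\ref{thm:general} shows that a second component changes the exponent of the cost ratio. We have not determined the corresponding losses for goal setting and reward scheduling.
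\end{itemize}

\end{document}
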